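\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hmarginratio=1:1,top=30mm]{geometry}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\operatorname{P}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ts}{\Theta_{\star}}

\title{Quantized Low-Rank Multiresponse Regression below Four Moments:\\ Sharp Exponents, and the Parametric Rate from Two Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper determines how many moments quantized low-rank multi-task learning needs. Li and Wang (2023) obtained a near-parametric rate under triangular dither when covariates and responses have four moments. We first show that four is the exact threshold for their quantizer: with $p\in[2,4]$ moments, the minimax error decays in the sample size as $n^{-(p+1)/(p+6)}$. We then show that the loss is caused by the quantizer. With a different rounding rule on the same grid, a one-pass convex algorithm attains the optimal Frobenius error $\sqrt{r(d_1+d_2)/n}$ from two moments of the covariates and two unconditional moments of the noise, under arbitrary heteroscedasticity. A second estimator, which is not efficient, needs no moment of the covariates. It attains the minimax rate at every confidence level for noise moments of any order in $(1,2]$.
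\end{abstract}

\section{Introduction}
Large data sets are often stored and transmitted at low precision, so the statistician sees each observation only after it has been rounded to a grid. A random dither added before rounding makes the error conditionally centered, and a triangular dither also makes its variance independent of the input (Gray and Stockham (1993)\cite{Gray}). Second moments can then be estimated without bias. On this basis, Chen, Wang and Ng (2023)\cite{CWN} obtained optimal rates for low-rank multiresponse regression with sub-Gaussian data. Chen, Ng and Wang (2023)\cite{CNW} treated covariance estimation, compressed sensing and matrix completion with heavy tails. Hill and Slawski (2026)\cite{Hill} studied regression from one-bit data. For low-precision training, Zhang et al.\ (2017)\cite{ZipML} removed the bias in another way, by rounding each covariate twice.

Heavy tails are a second difficulty. Fan et al.\ (2021)\cite{Fan} shrink the data and insert the resulting moment estimates into penalized least squares. Li and Wang (2023)\cite{LW} combined this method with triangular dither. For a $d_1\times d_2$ parameter of rank $r$ and $d=d_1+d_2$, their Theorem 1 gives the error $\sqrt{rd\log d/n}$ in two cases: four moments of both covariates and responses, or sub-Gaussian covariates with slightly more than two noise moments. Four moments are also what the logarithm-free covariance estimator of Abdalla and Zhivotovskiy (2026)\cite{AZ} needs. With fewer, plug-in methods slow down (Wang and Tsay (2023)\cite{WT}). For unquantized regression, several weaker conditions are known. Depersin (2020)\cite{Dep} allows a design with two moments, provided the product of noise and covariate has finite variance. Li and Neykov (2026)\cite{LN} allow noise with only a bounded conditional variance. Infinite-variance noise is treated by Tan et al.\ (2018)\cite{Tan} for reduced-rank regression, and by Tajdini et al.\ (2026)\cite{Taj} for scalar responses and covariates with four moments.

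In this paper we improve Theorem 1 of \cite{LW} by allowing the product of noise and covariate to have infinite variance. Let the covariates have $q$ moments and the noise $p$ moments, where $2\le p\le q$. For the quantizer of \cite{LW} we find the exact minimax exponent of $n$. It equals $1/2$ if and only if $1/p+1/q\le 1/2$, a region that contains both cases of \cite{LW}, and it equals $3/8$ at $p=q=2$. If each covariate is instead rounded twice and only the average is stored, the rate $\sqrt{rd/n}$ holds already at $p=q=2$. For this quantizer we also find the minimax rate when the noise has fewer than two moments and the covariates have none.

Several ingredients are borrowed. Double rounding and its compact encoding come from \cite{ZipML}. Mirror descent with the log-determinant was used for bandit PCA by Kot{\l}owski and Neu (2019)\cite{KN}. Restarts with rank truncation follow Juditsky et al.\ (2023)\cite{JKT}, and we boost confidence as in Hsu and Sabato (2016)\cite{HS}. Down-weighting large covariates is classical in robust regression, and our correction for triangular dither is an approximate form of Stein's identity. Replacing a large gradient by an optimistic surrogate is inspired by bandit algorithms (Auer et al.\ (2002)\cite{Auer}). Section \ref{s23} uses the uniform median-of-means argument of Lugosi and Mendelson (2019)\cite{LM}. Its rate is the analogue of the mean estimation rate of Cherapanamjeri et al.\ (2022)\cite{CTBJ}. The main new steps are to let the mirror descent iterate choose the directions in which covariates are down-weighted, and to construct perturbations that triangular dither hides completely.

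Section \ref{s11} fixes notation. Section \ref{s2} contains the results and their proofs, and Section \ref{s3} discusses what remains open.

\subsection{Notation}\label{s11}
We write $d=d_1+d_2$, $x\wedge y=\min\{x,y\}$ and $x_+=\max\{x,0\}$. The Frobenius, spectral and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{\op}$ and $\|\cdot\|_\star$, and $\langle A,B\rangle=\tr(A^\top B)$. For $P\succeq0$, let $\|z\|_P=(z^\top Pz)^{1/2}$. The letters $u,u',v$ denote unit vectors. We put
$$\mathcal F(G)=\begin{pmatrix}0&G\\ G^\top&0\end{pmatrix},\qquad \psi_T(x)=\operatorname{sign}(x)(|x|\wedge T),\qquad Q_\eta(x)=\eta\left(\lfloor x/\eta\rfloor+\tfrac12\right).$$
The quantizer $Q_\eta$ acts entrywise, and $Q_0$ is the identity. Unless stated otherwise, the constants $C,C_0,C_1,\dots$ and those hidden in $\lesssim$ depend only on the parameters $q$ and $\kappa$ introduced below.

\section{Main results}\label{s2}
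\subsection{Quantized low-rank multi-task learning with two moments}\label{s21}
Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)\in\R^{d_1}\times\R^{d_2}$, where
\begin{equation}\label{model}
Y=\Ts^\top X+\epsilon,\qquad \E[\epsilon|X]=0,\qquad \operatorname{rank}(\Ts)\le r\le d_1\wedge d_2,\qquad \|\Ts\|_{\op}\le R.
\end{equation}
In this subsection we assume that, for some $2\le p\le q<\infty$ and all $u,v$,
\begin{equation}\label{A}
\|u^\top X\|_{L_q}\le1,\qquad \E|u^\top X|\ge\kappa>0,\qquad \big\|\E[(v^\top\epsilon)^2|X]\big\|_{L_{p/2}}\le\sigma^2 .
\end{equation}
The constant $1$ only fixes the scale of $X$. The third condition follows from $\|v^\top\epsilon\|_{L_p}\le\sigma$, and for $p=2$ it says just that $\E\epsilon\epsilon^\top\preceq\sigma^2I$. For $q>2$, H\"older's inequality shows that the second condition is equivalent to a lower bound on $\lambda_{\min}(\E XX^\top)$, as assumed in \cite{LW}. For $q=2$ an eigenvalue bound would not suffice, since it allows $X$ to vanish on the whole sample.

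The data are not shrunk. All dithers are independent of each other and of the data, and are unknown to the statistician. The response is stored as $\widetilde Y=Q_{\eta_2}(Y+\Lambda_0)$, with $\Lambda_0$ uniform on $[-\eta_2/2,\eta_2/2]^{d_2}$. For the covariate we consider two schemes.
\begin{itemize}
\item[(T)] \emph{Triangular dither}, as in \cite{LW}. Store $\widetilde X=Q_{\eta_1}(X+\Lambda_1+\Lambda_2)$, with $\Lambda_1,\Lambda_2$ uniform on $[-\eta_1/2,\eta_1/2]^{d_1}$. Put $Z=W=\widetilde X$ and $c_0=\eta_1^2/4$.
\item[(D)] \emph{Double rounding}, as in \cite{ZipML}. Let $Z=Q_{2\eta_1}(X+\Lambda_1)$ and $W=Q_{2\eta_1}(X+\Lambda_2)$, with $\Lambda_1,\Lambda_2$ uniform on $[-\eta_1,\eta_1]^{d_1}$. Store $\widetilde X=(Z+W)/2$ and put $c_0=0$.
\end{itemize}
Both schemes store one point of a grid of step $\eta_1$ per entry, within $2\eta_1$ of the input. Under (D), the entries $Z_j,W_j$ are equal or adjacent odd multiples of $\eta_1$, so $\widetilde X_j$ determines them up to order. Ordering each pair by a fair coin reproduces the joint law of $(X,Y,Z,W)$. We therefore regard $(Z,W)$ as observed.

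Let $\xi=Z-X$, $\xi'=W-X$ and $\zeta=\widetilde Y-Y$. We use the following facts from \cite{Gray}, all conditional on $(X,Y)$. Each of these vectors has independent centered entries, with $|\xi_j|,|\xi'_j|\le2\eta_1$ and $|\zeta_j|\le\eta_2$. Under (T), $|\xi_j|\le3\eta_1/2$ and $\xi_j$ has variance exactly $c_0$. Under (D), $\xi$ and $\xi'$ are independent.

Our estimator is built from a weighted score. Fix a $C^2$ function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[4,\infty)$. For a radius $T$, a matrix $P\succeq0$ and a candidate $\Theta$, define
\begin{equation}\label{score}
w(z)=\chi\Big(\frac{\|z\|_P^2}{T^2}\Big),\quad \phi=w(Z)Z,\quad b=\widetilde Y-\Theta^\top W,\quad J=c_0\big(w(Z)I+Z\nabla w(Z)^\top\big)\Theta .
\end{equation}
The score is $G=\phi b^\top+J$. We also put
$$a=\Big(1-\frac q2+\frac qp\Big)_+\in[0,1],\qquad \Xi=(1+\eta_1)^{1+a}\big(\sigma+\eta_2+R(1+\eta_1)\big).$$
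Note that $a=0$ exactly when $1/p+1/q\le1/2$.

\begin{lemma}\label{l1}
Assume (\ref{model}) and (\ref{A}). There are constants $C_0,C_1\ge1$ with the following property. Let $H\ge1$, $T=C_0(1+\eta_1)^2H$ and $\nu=C_1\Xi H^a$. Let $\beta=C_1RH^{-q-1}$ under (T) and $\beta=0$ under (D). Then, for all $P,S\succeq0$ of trace at most one and all $\Theta$ with $\|\Theta\|_{\op}\le R$:

(i) $\E G=A(\Ts-\Theta)+\mathcal E$, where $u^\top Au\ge\kappa^2/4$ for all $u$, $\|A\|_{\op}\le2$ and $\|\mathcal E\|_{\op}\le\beta$;

(ii) $\E\big[\|\phi\|_P^2\|b\|_S^2\big]\le\nu^2$, and $\|P^{1/2}JS^{1/2}\|_F\le\nu$ surely.
\end{lemma}
\begin{proof}
By Hoeffding's inequality, $\|u^\top\xi\|_{L_q}\lesssim\eta_1$, and the same holds for $\xi'$. Hence $\|u^\top Z\|_{L_q}\le K:=C(1+\eta_1)$. Diagonalizing $P$ and using the triangle inequality in $L_{q/2}$ gives $\|\|Z\|_P\|_{L_q}\le K$. With $\Delta=\Ts-\Theta$, we have $b=\epsilon+\zeta+\Delta^\top X-\Theta^\top\xi'$.

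(i) The vector $\epsilon+\zeta$ is centered given $(X,Z,W)$. So the identity holds with
$$A=\E[\phi X^\top],\qquad \mathcal E=-M\Theta,\qquad M=\E[\phi\xi'^\top]-c_0\E\big[w(Z)I+Z\nabla w(Z)^\top\big].$$
Write $A=\E[w(Z)XX^\top]+\E[(w(Z)-w(X))\xi X^\top]$. The function $w$ is $(C/T)$-Lipschitz for $\|\cdot\|_P$, so the second matrix has norm at most $C\eta_1^2/T$. This is at most $\kappa^2/4$ when $C_0$ is large. The first matrix has norm at most one. For large $C_0$, the Cauchy--Schwarz and Markov inequalities give
$$\E[w(Z)(u^\top X)^2]\ge\big(\E|u^\top X|1_{\{\|Z\|_P\le T\}}\big)^2\ge(\kappa-K/T)^2\ge\kappa^2/2 .$$
This proves the claims on $A$.

Under (D), $M=0$. Under (T), let $f(z)=w(z)u^\top z$, so that $u^\top Mu'=\sum_ju'_j\E[f(Z)\xi_j-c_0\partial_jf(Z)]$. In the $j$-th term, condition on $X$ and the other entries of $Z$, and expand in the $j$-th variable around $X_j$. The leading terms cancel because $\xi_j$ has mean zero and variance $c_0$. With $e_j$ the coordinate vectors, we get
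$$|u^\top Mu'|\lesssim\eta_1^3\,\E\sum_j|u'_j|\sup_{|h|\le3\eta_1}|\partial_j^2f(Z+he_j)| .$$
Here $\partial_j^2f(z)=2u_j\partial_jw(z)+(u^\top z)\partial_j^2w(z)$. The derivatives of $w$ vanish unless $T\le\|z\|_P\le2T$. For $z=Z+he_j$ this forces $\|Z\|_P\ge T/2$, since $3\eta_1\le T/2$. Moreover $|(Pz)_j|\le P_{jj}^{1/2}\|z\|_P$, so $|\partial_jw|\lesssim1/T$ and $|\partial_j^2w|\lesssim P_{jj}/T^2$. Using $\sum_j|u_ju'_j|\le1$ and $\sum_jP_{jj}\le1$, and then the Markov and H\"older inequalities, we obtain
$$|u^\top Mu'|\lesssim\eta_1^3\,\E\Big[\Big(\frac1T+\frac{|u^\top Z|}{T^2}\Big)1_{\{\|Z\|_P\ge T/2\}}\Big]\lesssim\frac{\eta_1^3K^q}{T^{q+1}}\lesssim H^{-q-1}.$$

(ii) The first bound is linear in $S$, so we may take $S=vv^\top$. Let $g=\E[(v^\top b)^2|X,Z,W]$. Since $p\le q$, we have $\|g\|_{L_{p/2}}\lesssim(\sigma+\eta_2+RK)^2$. Also $\|\phi\|_P^2\le(2T)^{2a}\|Z\|_P^{2-2a}$ and $(2-2a)/q+2/p\le1$. H\"older's inequality therefore gives
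$$\E[\|\phi\|_P^2g]\le(2T)^{2a}K^{2-2a}\|g\|_{L_{p/2}}\lesssim\Xi^2H^{2a}.$$
Finally, $\|P^{1/2}JS^{1/2}\|_F\le c_0R(1+\|Z\|_P\|\nabla w(Z)\|_2)\lesssim\eta_1^2R\le\Xi$.
\end{proof}

The weight $w$ controls the covariate only in the seminorm $\|\cdot\|_P$. The following routine is designed so that a single $P$, known in advance, matters at each step.

Its inputs are a matrix $\Theta_0$ of rank at most $r$ with $\|\Theta_0\|_{\op}\le R$, a radius $\rho$, and $m$ fresh samples. Write a symmetric $d\times d$ matrix as $U=\left(\begin{smallmatrix}P&N\\N^\top&S\end{smallmatrix}\right)$, with blocks $P(U),N(U),S(U)$ and $N(U)\in\R^{d_1\times d_2}$. Define
$$\Theta(U)=\Theta_0+3\sqrt r\rho\,N(U),\qquad \mathcal K=\{U\succ0:\ \tr U\le1,\ \|\Theta(U)\|_{\op}\le R\},$$
$$D(V,U)=\tr(U^{-1}V)-\log\det(U^{-1}V)-d .$$
Put $\mu=\kappa^2/4$, $\gamma=\mu/100$, $D_0=d\log(1/\gamma)$ and $\tau=\nu\sqrt{m/D_0}$, and start from $U_1=I/d$. At step $i$, evaluate (\ref{score}) on the $i$-th sample with $P=P_i:=P(U_i)$ and $\Theta=\Theta(U_i)$. Let $\ell_i=\|\phi_i\|_{P_i}\|b_i\|_{S(U_i)}$ and $\bar\phi_i=(\phi_i,0)\in\R^d$, and set
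\begin{equation}\label{update}
\widehat G_i=\mathcal F(J_i)+\begin{cases}\mathcal F(\phi_ib_i^\top),&\ell_i\le\tau,\\ \tau\bar\phi_i\bar\phi_i^\top/\|\phi_i\|_{P_i}^2,&\ell_i>\tau,\end{cases}
\qquad U_{i+1}=\underset{U\in\mathcal K}{\arg\min}\Big\{D(U,U_i)-\frac{\langle\widehat G_i,U\rangle}{8\tau}\Big\}.
\end{equation}
The output is $\overline\Theta=m^{-1}\sum_{i\le m}\Theta(U_i)$.

\begin{lemma}\label{l2}
In the setting of Lemma \ref{l1}, there is a constant $C_2\ge1$ such that, if
$$\|\Theta_0-\Ts\|_F\le\rho,\qquad C_2\sqrt r\beta\le\rho\le R\sqrt r,\qquad m\ge C_2\nu^2rd/\rho^2,$$
then $\PP(\|\overline\Theta-\Ts\|_F\le\rho/12)\ge3/4$.
\end{lemma}
\begin{proof}
Since $\nu\ge R$, we have $m\ge C_2d\ge D_0$ for large $C_2$, and so $\tau\ge\nu$.

We first choose a comparison point. Let $\Gamma=\Ts-\Theta_0=\sum_js_ju_jv_j^\top$ be a singular value decomposition. As $\Gamma$ has rank at most $2r$, we have $\sum_js_j\le\sqrt{2r}\rho$. Thus $V_0=(3\sqrt r\rho)^{-1}\sum_js_j\binom{u_j}{v_j}\binom{u_j}{v_j}^{\top}$ has trace at most one, and $\Theta(V_0)=\Ts$. Let $V=(1-\gamma)V_0+\gamma I/d$. Then $V\in\mathcal K$, $\Theta(V)=\Ts-\gamma\Gamma$ and $D(V,U_1)\le D_0$.

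Next we bound the regret. Let $B_i=U_i^{1/2}\widehat G_iU_i^{1/2}/(8\tau)$. For every $G$ and $U\succ0$, we have $\|U^{1/2}\mathcal F(G)U^{1/2}\|_F\le2\|P(U)^{1/2}GS(U)^{1/2}\|_F$. Hence Lemma \ref{l1}(ii) gives
$$\|B_i\|_F\le\frac{\nu+(\ell_i\wedge\tau)}{4\tau}\le\frac12,\qquad \E\|B_i\|_F^2\le\frac{\nu^2}{4\tau^2}.$$
The optimality condition in (\ref{update}) reads
$$\langle\widehat G_i,V-U_{i+1}\rangle/(8\tau)\le D(V,U_i)-D(V,U_{i+1})-D(U_{i+1},U_i).$$
Maximizing over all positive definite matrices in place of $U_{i+1}$ gives
$$\langle\widehat G_i,U_{i+1}-U_i\rangle/(8\tau)-D(U_{i+1},U_i)\le-\tr B_i-\log\det(I-B_i)\le\|B_i\|_F^2 .$$
Adding the last two displays and summing over $i$, we get
\begin{equation}\label{regret}
\sum_{i\le m}\langle\widehat G_i,V-U_i\rangle\le8\tau D_0+8\tau\sum_{i\le m}\|B_i\|_F^2 .
\end{equation}

We now return from $\widehat G_i$ to the score $G_i$. Suppose $\ell_i>\tau$ and let $\bar b_i=(0,b_i)$. The inequality $xy^\top+yx^\top\preceq cxx^\top+yy^\top/c$ for $c>0$ shows that
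$$\mathcal F(G_i)-\widehat G_i\preceq\|\phi_i\|_{P_i}^2\bar b_i\bar b_i^\top/\tau .$$
Also $\langle\widehat G_i-\mathcal F(G_i),U_i\rangle\le\tau+2\ell_i\le3\ell_i^2/\tau$. If $\ell_i\le\tau$, then $\widehat G_i=\mathcal F(G_i)$. So in both cases
$$\langle\mathcal F(G_i),V-U_i\rangle\le\langle\widehat G_i,V-U_i\rangle+\big(\|\phi_i\|_{P_i}^2\|b_i\|_{S(V)}^2+3\ell_i^2\big)/\tau .$$
By Lemma \ref{l1}(ii), applied conditionally on the past, the last term has mean at most $4\nu^2/\tau$. With (\ref{regret}) this yields
\begin{equation}\label{up}
\frac1m\sum_{i\le m}\E\langle\mathcal F(G_i),V-U_i\rangle\le\frac{8\tau D_0}m+\frac{6\nu^2}\tau=14\nu\sqrt{D_0/m}.
\end{equation}

For the reverse bound, let $\Delta_i=\Ts-\Theta(U_i)$. Then $N(V)-N(U_i)=(\Delta_i-\gamma\Gamma)/(3\sqrt r\rho)$. This matrix has nuclear norm at most one, because $\|N(U)\|_\star\le\tr(U)/2$ for $U\succeq0$. By Lemma \ref{l1}(i), the conditional mean of $\langle\mathcal F(G_i),V-U_i\rangle$ is at least
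$$\frac{2\mu\|\Delta_i\|_F^2-4\gamma\rho\|\Delta_i\|_F}{3\sqrt r\rho}-2\beta\ge\frac{\mu\|\Delta_i\|_F^2-4\gamma^2\rho^2/\mu}{3\sqrt r\rho}-2\beta .$$
Combining this with (\ref{up}) and Jensen's inequality gives
$$\E\|\overline\Theta-\Ts\|_F^2\le\frac{\rho^2}{2500}+\frac{3\sqrt r\rho}{\mu}\Big(14\nu\sqrt{D_0/m}+2\beta\Big)\le\frac{\rho^2}{576}$$
when $C_2$ is large. Markov's inequality completes the proof.
\end{proof}

The estimator $\widehat\Theta$ restarts this routine. Given $t\ge1$, put
$$\rho_k=2^{-k}R\sqrt r,\qquad \rho_*=C_2\sqrt r\max\big\{\beta,\ 4\nu\sqrt{dt/n}\big\},$$
and let $k_*$ be the least $k\ge0$ with $\rho_k\le2\rho_*$. Start from $\Theta^{(0)}=0$. At stage $k<k_*$, run the routine $L_k=\lceil8(t+k_*-k)\rceil$ times from $(\Theta^{(k)},\rho_k)$, each time on $m_k=\lceil C_2\nu^2rd/\rho_k^2\rceil$ fresh samples. Select the output around which the smallest Frobenius ball contains more than half of the outputs. Let $\Theta^{(k+1)}$ be its best rank-$r$ approximation. Finally set $\widehat\Theta=\Theta^{(k_*)}$. Each sample is used once, in one convex determinant maximization program with a $d\times d$ variable.

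\begin{theorem}\label{t1}
Assume (\ref{model}) and (\ref{A}), and let $t\ge1$ and $n\ge dt$. The estimator $\widehat\Theta$ uses at most $n$ samples and satisfies the following bounds.

(a) Under (T), with $H=(n/(dt))^{1/(2(q+1+a))}$,
$$\PP\left(\|\widehat\Theta-\Ts\|_F\le C\,\Xi\sqrt r\Big(\frac{dt}n\Big)^{\alpha}\right)\ge1-e^{-t},\qquad \alpha:=\frac{q+1}{2(q+1+a)} .$$

(b) Under (D), with $H=1$, for all $2\le p\le q$ and in particular for $p=q=2$,
$$\PP\left(\|\widehat\Theta-\Ts\|_F\le C\,\Xi\sqrt{\frac{rdt}n}\right)\ge1-e^{-t}.$$
\end{theorem}

\begin{remark}
The proof of Theorem 1 in \cite{LW} gives a Frobenius error of order $\delta(1+\eta^2)(1+R)\sqrt{rd\log d/n}$ with failure probability of order $d^{2-\delta}$. Here $\eta=\max\{\eta_1,\eta_2\}$, and the moment and eigenvalue bounds are held fixed. After rescaling, its case (a) satisfies (\ref{A}) with $p=q=4$, and its case (b) satisfies (\ref{A}) with $p=2k>2$ and any large $q$. In both cases $a=0$ and $\Xi\lesssim(1+\eta^2)(1+R)$. So Theorem \ref{t1}(a) contains both, with $\delta\sqrt{\log d}$ replaced by $\sqrt t$.

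The main gain is in the range $a>0$, which \cite{LW} does not cover. For $p=q\in[2,4]$ we have $\alpha=(p+1)/(p+6)$. For $p<4$ this exceeds $1-2/p$, the best exponent for estimating $\E XX^\top$ itself \cite{CTBJ}.
\end{remark}

\begin{remark}
The rank need not be known. Run the estimator for each power of two $r'\le d$, with $t$ replaced by $t'=t+\log(1+\log_2d)$. Around each result take the ball whose radius is given by the theorem. Find the least $r'$ such that the balls with index at least $r'$ have a common point, and return such a point. With probability at least $1-e^{-t}$, all balls with index at least $r$ contain $\Ts$. The bounds therefore hold with $t'$ in place of $t$.
\end{remark}

\begin{proof}
With $j=k_*-k$, we have $L_k\le9(t+j)$ and $m_k\le2C_2\nu^2rd/(4^j\rho_*^2)$. The number of samples used is thus at most $14C_2t\nu^2rd/\rho_*^2\le n$. Every $\Theta^{(k)}$ has rank at most $r$ and spectral norm at most $R$.

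Suppose $\|\Theta^{(k)}-\Ts\|_F\le\rho_k$. By Lemma \ref{l2} and Hoeffding's inequality, more than half of the outputs of stage $k$ lie within $\rho_k/12$ of $\Ts$, except with probability $e^{-L_k/8}\le e^{-t-j}$. The selected ball then has radius at most $\rho_k/6$ and contains one of these outputs. Its center is within $\rho_k/4$ of $\Ts$. Rank truncation at most doubles this distance, so $\|\Theta^{(k+1)}-\Ts\|_F\le\rho_{k+1}$.

Since $\sum_{j\ge1}e^{-t-j}\le e^{-t}$, with probability at least $1-e^{-t}$ we have
$$\|\widehat\Theta-\Ts\|_F\le2\rho_*\lesssim\sqrt r\big(\beta+\Xi H^a\sqrt{dt/n}\big).$$
In case (a), $H^{-q-1}=H^a\sqrt{dt/n}=(dt/n)^\alpha$. In case (b), $\beta=0$ and $H=1$.
\end{proof}

\subsection{A lower bound for triangular dither}\label{s22}
We next show that no estimator improves the exponent $\alpha$.

\begin{theorem}\label{t2}
Let $2\le p\le q<\infty$, $1/p+1/q\ge1/2$ and $\eta_1>0$. There are $\kappa,c>0$, depending only on $q$ and $\eta_1$, with the following property. For all $n$, all $1\le r\le d_1\wedge d_2$ and every estimator $\widehat\Theta$ based on $\{(\widetilde X_i,Y_i)\}_{i\le n}$ under (T), there is a distribution satisfying (\ref{model}) and (\ref{A}) with $R=2$, $\sigma=1$ and $\sup_v\|v^\top\epsilon\|_{L_p}\le1$, for which
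$$\PP\big(\|\widehat\Theta-\Ts\|_F\ge c\sqrt r\,n^{-\alpha}\big)\ge1/7 .$$
\end{theorem}

\begin{remark}
The responses are observed exactly here, so the bound also holds if they are shrunk or quantized. The hard distributions have $\|X\|_2\le3\eta_1\sqrt{d_1}\,n^{1/8}$. For fixed $d$ and large $n$, the covariate shrinkage of \cite{LW}, at a level of order $n^{1/4}$, leaves them unchanged. Thus the data used in \cite{LW} allow the rate $n^{-1/2}$ only if $1/p+1/q\le1/2$, and the change of quantizer in Theorem \ref{t1}(b) is needed.
\end{remark}

\begin{proof}
We first take $d_1=d_2=1$ and $\eta_1=1$. Let $\mathcal S$ be the space of $C^1$ functions that are quadratic on each interval $[j,j+1]$, $j\in\mathbb Z$. For $s\in\mathcal S$, write $s''_j$ for its second derivative on that interval. The distribution function $F$ of $\Lambda_1+\Lambda_2$ lies in $\mathcal S$. Hence so does
$$x\mapsto\PP(\widetilde X=j+\tfrac12\,|\,X=x)=F(j+1-x)-F(j-x).$$
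Call a finitely supported function $g$ \emph{invisible} if $\sum_xg(x)s(x)=0$ for all $s\in\mathcal S$. Adding an invisible function to the law of $(X,Y)$ along a line $\{Y=y\}$ does not change the law of $(\widetilde X,Y)$.

\emph{Step 1: the law $P_0$.} Let
$$T=\lceil n^{1/(2(q+1+a))}\rceil+1,\qquad h=T^{q/p}\ge T,\qquad \delta=10^{-4}T^{-q-1}.$$
On the grid $\frac13\mathbb Z\cap[-T,T]$, put $\pi_0(x)=T^{-q-1}/16$ for $|x|<T$ and $\pi_0(\pm T)=T^{-q}/16$. The total mass of $\pi_0$ is at most $T^{-q}/2$. Add equal masses at $\pm1$ to obtain a symmetric probability distribution $\pi$. Then $\sum_x|x|^q\pi(x)\le3/2$ and $m_2:=\sum_xx^2\pi(x)\le3/2$.

Let $P_0$ give mass $\pi_0(x)/4$ to each of the points $(x,\pm h)$, and mass $\pi(x)-\pi_0(x)/2$ to the point $(x,y_x)$, where $y_x=x\pi(x)/(\pi(x)-\pi_0(x)/2)$. Under $P_0$ we have $\E[Y|X]=X$. Since $|y_x|\le2|x|$, we also have $\E|Y|^p\le2^{p+1}$.

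\emph{Step 2: invisible functions.} The functional
$$\mathcal L(s)=\sum_xxs(x)\pi(x)-m_2\frac{s(T)-s(-T)}{2T}$$
vanishes on affine functions. By Taylor's formula, for $s\in\mathcal S$,
$$\mathcal L(s)=\sum_{j=-T}^{T-1}c_js''_j,\qquad c_j=\int_j^{j+1}\mathcal L\big((\cdot-y)_+\big)\,dy .$$
For $0\le y\le T$, the integrand is a difference of two numbers in $[0,m_2/2]$. The case $y<0$ is symmetric, because $(x-y)_+-(y-x)_+$ is affine. Hence $|c_j|\le1$.

Let $g_j$ take the values $-1,3,-3,1$ at $j,\,j+\frac13,\,j+\frac23,\,j+1$, and zero elsewhere. This is a third difference, so $g_j$ is invisible and $\sum_xxs(x)g_j(x)=s''_j/9$ for $s\in\mathcal S$. Define
$$g=-\frac{9\delta}{1+\delta}\sum_jc_jg_j,\qquad f(x)=\delta x\pi(x)+(1+\delta)xg(x),\qquad \vartheta(\pm T)=\pm\frac{\delta m_2}{2T},$$
with $\vartheta=0$ elsewhere. Then $g$ is invisible. So is $f-\vartheta$, since
$$\sum_x(f-\vartheta)(x)s(x)=\delta\mathcal L(s)-\delta\sum_jc_js''_j=0 .$$
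Furthermore $|g|\le27\delta$, $|f|\le55\delta T$ and $|\vartheta|\le\delta/T$.

\emph{Step 3: the alternative.} Obtain $P_1$ from $P_0$ by adding $g(x)/2\pm f(x)/(2h)$ to the mass at $(x,\pm h)$. Obtain $P_*$ by adding $\pm\vartheta(x)/(2h)$ instead. In both cases the changes sum to zero, and each is at most $41\delta\le\pi_0(x)/8$ in size. So $P_1$ and $P_*$ are probability distributions, and $P_0/2\le P_1\le3P_0/2$.

Under $P_1$, the law of $X$ is $\pi+g$, which is centered, and
$$\E[Y1_{\{X=x\}}]=x\pi(x)+f(x)=(1+\delta)x(\pi+g)(x).$$
Thus $\E[Y|X]=(1+\delta)X$. By Step 2, $P_1$ and $P_*$ induce the same law of $(\widetilde X,Y)$. Also
$$\chi^2(P_*,P_0)\le4\cdot\frac{(\delta/(2Th))^2}{T^{-q}/64}=64\cdot10^{-8}\,T^{-2(q+1+a)}\le\frac1{2n},$$
where we used $2(q+1+a)=q+4+2q/p$. By Pinsker's inequality, the laws of the $n$ observations under $P_0$ and $P_1$ are within $1/2$ in total variation. Under both laws, $\|X\|_{L_q}$ and $\|\epsilon\|_{L_p}$ are bounded by absolute constants, and $\E|X|\ge1/4$.

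\emph{Step 4: general parameters.} Multiply $(X,Y)$ by $\eta_1$, and replace it by $(0,0)$ with probability $1-\varrho$. This preserves the two slopes and the total variation bound. For $\omega\in\{0,1\}^r$, draw the pairs $(X_j,Y_j)$, $j\le r$, independently from the modified laws $P_{\omega_j}$. Draw the other entries of $X$ independently from the first marginal of the modified $P_0$, and set the other entries of $Y$ to zero. Then $\Ts$ is diagonal, with nonzero entries $1+\delta\omega_j$.

For independent centered variables $V_j$ and $2\le s\le q$, the Marcinkiewicz--Zygmund inequalities give
$$\Big\|\sum_jV_j\Big\|_{L_s}\lesssim\Big(\sum_j\|V_j\|_{L_s}^2\Big)^{1/2},\qquad \E\Big|\sum_jV_j\Big|\gtrsim\Big(\sum_j(\E|V_j|)^2\Big)^{1/2}.$$
So all the moment conditions hold once $\varrho$, and then $\kappa$, are small enough in terms of $q$ and $\eta_1$.

Let $\omega$ be uniform, and let $\widehat\theta_j$ be the projection of $\widehat\Theta_{jj}$ onto $[1,1+\delta]$. Flipping one $\omega_j$ changes the law of the data by at most $1/2$ in total variation. Hence the variable $\ell=(r\delta)^{-1}\sum_{j\le r}|\widehat\theta_j-1-\delta\omega_j|\in[0,1]$ has mean at least $1/4$, and so $\PP(\ell\ge1/8)\ge1/7$. Since $\|\widehat\Theta-\Ts\|_F\ge\sqrt r\delta\ell$ and $\delta\gtrsim n^{-\alpha}$, the theorem follows.
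\end{proof}

\subsection{Quantized low-rank multi-task learning with infinite variance}\label{s23}
Under (D) the assumptions can be weakened further if computation is ignored. We replace (\ref{A}) by the following: for some $p\in(1,2]$, $\kappa\in(0,1]$ and all $u,v$,
\begin{equation}\label{B}
\PP(|u^\top X|\ge\kappa)\ge\kappa,\qquad \|v^\top\epsilon\|_{L_p}\le\sigma .
\end{equation}
No moment of $X$ is assumed.

Let $L$ be the least odd integer above $400(d+t)$. Split the sample into $L$ blocks $B$ of size $m=\lfloor n/L\rfloor$, discarding any remainder. Let $\mathcal N$ be a $1/2$-net of the unit sphere of $\R^{d_2}$ with at most $5^{d_2}$ points. Let $\check\Theta$ minimize
$$\mathcal M(\Theta)=\max_{v\in\mathcal N}\ \sup_u\ \operatorname*{median}_B\ \frac1m\sum_{i\in B}\psi_T(u^\top Z_i)\,v^\top(\widetilde Y_i-\Theta^\top W_i),$$
and put $\check\Theta=0$ if there is no minimizer. Let $\check\Theta_r$ be the best rank-$r$ approximation of $\check\Theta$.

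\begin{theorem}\label{t3}
Let $t\ge2$ and $p\in(1,2]$.

(a) Assume (\ref{model}), (\ref{B}) and scheme (D). There are $C_3,C$ depending only on $\kappa$ such that, if $T=C_3(1+\eta_1)\sqrt{\log(2+\eta_1)}$ and $n\ge CT^4(d+t)$, then with probability at least $1-e^{-t}$,
$$\|\check\Theta-\Ts\|_{\op}+\frac{\|\check\Theta_r-\Ts\|_F}{\sqrt r}\le CT\left[\sigma\Big(\frac{d+t}n\Big)^{1-1/p}+(R\eta_1+\eta_2)\sqrt{\frac{d+t}n}\right].$$

(b) There is an absolute constant $c>0$ such that the following holds for $n\ge d+t$. For every estimator $\widehat\Theta$, even one based on unquantized data, there is a distribution satisfying (\ref{model}), with $X$ standard Gaussian and $\sup_v\|v^\top\epsilon\|_{L_p}\le\sigma$, for which
$$\PP\left(\|\widehat\Theta-\Ts\|_F\ge c\sqrt r\Big[R\wedge\sigma\Big(\frac{d+t}n\Big)^{1-1/p}\Big]\right)>e^{-t}.$$
\end{theorem}

\begin{remark}
For fixed $\kappa,\sigma,R,\eta_1,\eta_2$, the two parts match in $r,d,t$ and $n$. Part (b) with $p=2$ also shows that Theorem \ref{t1}(b) is optimal in $r,d$ and $n$. By the Paley--Zygmund inequality, (\ref{A}) implies (\ref{B}) with $p=2$ and $\kappa^2/4$ in place of $\kappa$. So under either set of assumptions in \cite{LW}, scheme (D) gives spectral error $\sqrt{d/n}$ and Frobenius error $\sqrt{rd/n}$ with probability $1-e^{-d}$.
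\end{remark}

\begin{proof}
(a) We may assume $n=Lm$. Let $s_i$ be independent random signs. For fixed points $z_i$ and reals $c_i$,
\begin{equation}\label{vc}
\E\sup_u\Big|\sum_is_ic_i\psi_T(u^\top z_i)\Big|\lesssim T\Big(d_1\sum_ic_i^2\Big)^{1/2}.
\end{equation}
Indeed, $\psi_T(x)=\int_{-T}^T1_{\{x>y\}}dy-T$, which reduces the claim to half-spaces. Their $\varepsilon$-covering numbers in $L_2$ of any probability measure are at most $(2/\varepsilon)^{Cd_1}$. Dudley's inequality, for the measure with weights proportional to $c_i^2$, then gives (\ref{vc}); see \cite[Theorems 8.1.3 and 8.3.18]{Ver}.

\emph{The noise.} Let $g_{u,v}=\psi_T(u^\top Z)\,v^\top(\epsilon+\zeta-\Ts^\top\xi')$. This variable is centered under (D). Also $v^\top(\zeta-\Ts^\top\xi')$ has variance at most $\varpi^2$, where $\varpi=2R\eta_1+\eta_2$. Put
$$A_1=T\big(\sigma m^{1/p-1}+\varpi m^{-1/2}\big).$$
For fixed $v$, we check that $\{g_{u,v}\}_u$ satisfies Lemma \ref{l3} below with $A\lesssim A_1$. The first condition follows from $\E(\sum_{i\le m}(v^\top\epsilon_i)^2)^{1/2}\le\sigma m^{1/p}$. For the second, split $v^\top\epsilon$ according to whether its absolute value exceeds $\sigma m^{1/p}$. The large part has absolute mean at most $\sigma m^{1/p-1}$, and we use $|\psi_T|\le T$. The small part has second moment at most $\sigma^2m^{2/p-1}$. To it and to the quantization error we apply (\ref{vc}), noting that $d_1/n\le1/m$.

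\emph{The signal.} Write $x=u^\top X$, $e=u^\top\xi$ and $z=x+e$. Since $z\psi_T(z)\ge\psi_T(z)^2$,
$$\psi_T(z)\,u^\top W\ge f_u:=\psi_T(z)^2+\psi_T(z)\,u^\top(W-Z).$$
Moreover $\E[f_u|X]=\E[\psi_T(z)(\psi_T(z)-e)|X]$. Given $X$, each $\xi_j$ lies in an interval of length $2\eta_1$, so $e$ is sub-Gaussian with variance proxy $\eta_1^2$. Take $C_3$ large.

If $|x|\ge T/2$, the Lipschitz property of $\psi_T$ gives $\E[f_u|X]\ge(T/2-\eta_1)^2-\eta_1^2\ge1$. If $|x|<T/2$, then $\psi_T(z)(\psi_T(z)-e)=zx$ unless $|e|>T/2$. On that event, $zx\le2e^2$ and $\psi_T(z)(\psi_T(z)-e)\ge-e^2/4$. Hence
$$\E[f_u|X]\ge x^2-3\E[e^21_{\{|e|>T/2\}}|X]\ge x^2-C\eta_1^2\exp\Big(-\frac{T^2}{16\eta_1^2}\Big)\ge x^2-\frac{\kappa^3}2 .$$
Together the two cases give $\E f_u\ge\E(x^2\wedge1)-\kappa^3/2\ge\kappa^3/2$.

The class $\{f_u\}$ satisfies Lemma \ref{l3} with $A\lesssim T^2m^{-1/2}$. The first condition holds because $\E f_u^2\lesssim T^4$. In the second, the term $\psi_T(z)^2$ is handled by contraction and (\ref{vc}). For the other term, let $\mathbf D$ have rows $D_i=W_i-Z_i$, and let $\mathcal N'$ be a $1/2$-net of the unit sphere of $\R^{d_1}$ with at most $5^{d_1}$ points. Then
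$$\sup_u\Big|\sum_is_i\psi_T(u^\top Z_i)u^\top D_i\Big|\le2\max_{u'\in\mathcal N'}\sup_u\Big|\sum_is_i\psi_T(u^\top Z_i)u'^\top D_i\Big| .$$
Given the data, each inner supremum has mean at most $CT\sqrt{d_1}\|\mathbf D\|_{\op}$ by (\ref{vc}). By bounded differences, it is sub-Gaussian around its mean with variance proxy $T^2\|\mathbf D\|_{\op}^2$. So the maximum also has mean at most $CT\sqrt{d_1}\|\mathbf D\|_{\op}$. Given the $X_i$, the entries of $\mathbf D$ are independent, centered and bounded by $2\eta_1$. Thus $\E\|\mathbf D\|_{\op}\lesssim\eta_1\sqrt n$ by \cite[Theorem 4.4.5]{Ver}, as required.

\emph{Conclusion.} Apply Lemma \ref{l3} to these $|\mathcal N|+1$ classes. The total failure probability is at most $(5^{d_2}+1)e^{-L/200}\le e^{-t}$. On the complementary event, for every $u$ and every $v\in\mathcal N$, at least $4/5$ of the blocks satisfy both
$$\Big|\frac1m\sum_{B}g_{u,v}\Big|\le CA_1\qquad\text{and}\qquad\frac1m\sum_Bf_u\ge\frac{\kappa^3}4 .$$
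The second bound uses the assumption on $n$. It follows that $|\mathcal M(\Ts)|\le CA_1$. For any other $\Theta$, choosing $u$ in the direction of $(\Ts-\Theta)v$ gives
$$\mathcal M(\Theta)\ge\frac{\kappa^3}4\max_{v\in\mathcal N}\|(\Ts-\Theta)v\|_2-CA_1\ge\frac{\kappa^3}8\|\Ts-\Theta\|_{\op}-CA_1 .$$
Since $\mathcal M$ is continuous, a minimizer exists, and $\|\check\Theta-\Ts\|_{\op}\lesssim A_1$. Finally, $\|\check\Theta_r-\Ts\|_F\le2\sqrt{2r}\|\check\Theta-\Ts\|_{\op}$.

(b) Let $r\le l\le d_1$, $1\le k\le d_2/r$ and $\varrho\in(0,1]$. Let $O_1,\dots,O_k$ be $l\times r$ matrices with orthonormal columns, and put
$$s=R\wedge\frac\sigma4(k\varrho)^{1-1/p},\qquad \Ts=\frac s{\sqrt k}[O_1,\dots,O_k],$$
padded with zeros to size $d_1\times d_2$. Then $\Ts$ has spectral norm at most $s$, and it has rank at most $r$ if $k=1$ or $l=r$.

Let $x$ consist of the first $l$ entries of $X$. Let the $j$-th block of $Y$ be $sk^{-1/2}O_j^\top x\,I_j/\varrho$, where the $I_j$ are independent Bernoulli$(\varrho)$ variables independent of $X$. Set the other entries of $Y$ to zero. Then (\ref{model}) holds. The von Bahr--Esseen inequality states that $\E|\sum_jV_j|^p\le2\sum_j\E|V_j|^p$ for independent centered $V_j$. Applying it given $X$, with $v_j$ the blocks of $v$, we get
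$$\E|v^\top\epsilon|^p\le4s^pk^{-p/2}\varrho^{1-p}\sum_j\|v_j\|_2^p\le4s^p(k\varrho)^{1-p}\le\sigma^p .$$

Take $\varrho=l/(2n)$ and draw the $O_j$ independently and uniformly. Let $\Pi_j$ be the projection onto the span of $\{x_i:I_{ij}=1\}$. Define $\Theta'$ by replacing each $O_j$ with $(2\Pi_j-I)O_j$. Given all $X_i$ and $I_{ij}$, the matrices $\Ts$ and $\Theta'$ have the same law and produce the same data. The variable
$$\|\Ts-\Theta'\|_F^2=\frac{4s^2}k\sum_j\|(I-\Pi_j)O_j\|_F^2$$
is at most $4s^2r$, and its mean is at least $4s^2r(1-n\varrho/l)=2s^2r$. So it is at least $s^2r$ with probability at least $1/3$. By symmetry, every estimator has error at least $s\sqrt r/2$ with probability at least $1/6>e^{-t}$. The choices $(l,k)=(d_1,1)$ and $(l,k)=(r,\lfloor d_2/r\rfloor)$ give $k\varrho=d_1/(2n)$ and $k\varrho\ge d_2/(4n)$, respectively.

Now take $k=1$ and $\varrho=t/(4n)$. With probability $(1-\varrho)^n\ge e^{-t/2}$ all $I_{i1}$ vanish, and then $O_1$ and $-O_1$ produce the same data. For one of the two signs, the error is at least $s\sqrt r$ with probability at least $e^{-t/2}/2>e^{-t}$. The largest of the three bounds gives the claim.
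\end{proof}

\begin{lemma}[a version of the argument in \cite{LM}]\label{l3}
Let $\omega_1,\dots,\omega_n$ be i.i.d., split into $L$ blocks of size $m$, and let $s_i$ be independent random signs. Suppose a separable class of integrable functions satisfies
$$\sup_f\E\Big|\frac1m\sum_{i\le m}s_if(\omega_i)\Big|\le A,\qquad \E\sup_f\Big|\frac1n\sum_{i\le n}s_if(\omega_i)\Big|\le A .$$
Then, with probability at least $1-e^{-L/200}$, for every $f$ at least $9/10$ of the block means of $f$ are within $120A$ of $\E f$.
\end{lemma}
\begin{proof}
Let $\delta_B(f)$ be the mean of $f-\E f$ on block $B$, and let $\Phi=\sup_fL^{-1}\sum_B\big(1\wedge\frac{|\delta_B(f)|}{120A}\big)$. It suffices to show that $\Phi\le1/10$. Symmetrization gives $\E|\delta_B(f)|\le2A$. Symmetrization over blocks, contraction, and symmetrization over samples then give
$$\E\Phi\le\frac1{120A}\Big(2A+2\,\E\sup_f\frac1L\sum_Bs_B\delta_B(f)\Big)\le\frac{6A}{120A}=\frac1{20}.$$
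One block changes $\Phi$ by at most $1/L$, so McDiarmid's inequality gives $\PP(\Phi>1/10)\le e^{-L/200}$.
\end{proof}

\section{Discussions}\label{s3}
Several questions remain open. Under triangular dither, Theorems \ref{t1}(a) and \ref{t2} agree in $n$ and $r$ but differ by the factor $d^\alpha$. We do not know the exact dependence on dimension when $1/p+1/q>1/2$. In Theorem \ref{t1} the confidence parameter multiplies $d$, and we obtain the optimal form $d+t$ only for the inefficient estimator of Theorem \ref{t3}. We have not optimized the constants or the dependence on $\kappa$, $R$ and the quantization levels, and we report no simulations. The matrix-response model in the second theorem of \cite{LW} is not treated here.

\end{document}
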